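# Learning Partitions of Small Groups from Partial Feedback: Optimal Polynomial-Time Regret Exponents under Planted Clique

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner repeatedly splits an arriving group of agents into coalitions, in an additively separable hedonic game on $n$ agents. Cohen and Agmon [2024] introduced this problem with all preferences disclosed after each round, and asked what can be learned from partial feedback. We address the case in which preferences are disclosed only inside the coalitions formed, the adversary is adaptive, and $O(\log n)$ agents arrive per round. For coalitions of size at most $\alpha$, we give a polynomial-time learner whose regret over $T\ge n$ rounds is

$$\tilde O\Big(\sqrt{nT\cdot\min\{\alpha,\ \sqrt n,\ (T/n)^{1/3}\}}\Big).$$

Under the planted clique hypothesis, its exponent is optimal whenever the number of coalitions is unrestricted and $\alpha$ and $T/n$ are fixed positive powers of $n$. Without a size bound, the optimal efficient rate is therefore $n^{1/3}T^{2/3}$ up to $T=n^{5/2}$ and $n^{3/4}\sqrt T$ from there on, while unlimited computation attains $\tilde O(\sqrt{nT})$. The characterization extends to dynamic regret against a benchmark with a known number of changes. For groups of constant size and unrestricted coalitions, the static rates are attained even if the learner sees only the social cost.

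## 1 Introduction

A manager divides the few employees on each shift into teams. She finds out whether two people work well together only by putting them on the same team, and a poor pairing spoils the shift. Different employees turn up every day, and who turns up may depend on her earlier choices. She would like to do nearly as well as the best division of her entire staff.

Additively separable hedonic games (ASHGs) are a standard model of such preferences [Drèze and Greenberg, 1980; Bogomolnaia and Jackson, 2002]. Cohen and Agmon [2024] turned them into an online learning problem, in which a subset of the agents arrives in each round and must be partitioned before its preferences are known. Their motivation is that preferences are discovered through interaction. Their learner nevertheless observes all preferences, including those between agents it kept apart, and they leave partial feedback open.

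In this paper, we determine how much regret a polynomial-time learner needs when it sees preferences only inside the coalitions it forms. The table shows static regret against an adaptive adversary, for unrestricted coalitions and $O(\log n)$ agents per round, omitting logarithmic factors.

| Feedback | Computation | Horizon | Regret |
|---|---|---|---|
| full | polynomial | $T\ge n$ | $\sqrt{nT}$ |
| inside coalitions | unlimited | $T\ge n$ | $\sqrt{nT}$ |
| inside coalitions | polynomial | $n\le T\le n^{5/2}$ | $n^{1/3}T^{2/3}$ |
| inside coalitions | polynomial | $T\ge n^{5/2}$ | $n^{3/4}\sqrt T$ |

First, we prove that the exponents in the last two rows are optimal at polynomial horizons, assuming that planted clique is hard (Theorem 1). The bound holds with at most two agents per round, where the offline problem of each round is trivial.

Second, we give a learner that attains these rates (Theorem 2). For arriving pairs, standard methods give $n^{1/3}T^{2/3}$ by exploring uniformly, and $n\sqrt T$ by treating each pair separately. Our rate improves on both once $T$ exceeds $n^{5/2}$. Theorems 1 and 2 also match for polynomially growing bounds on the coalition size, and for dynamic regret. With only two coalitions, regret $\tilde O(\sqrt{nT})$ is attainable efficiently.

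Finally, for groups of constant size, we attain the last two rows from a single number per round, the social cost (Theorem 3).

Our lower bound uses the adaptivity of the adversary. It also leaves a gap when the number of coalitions is capped at a small value greater than two.

## 2 Related Work

Cohen and Agmon [2024] prove hardness of approximate static regret when the arriving groups are large. They also give a full-feedback learner, whose dynamic regret bound contains an interaction term that may be linear in $T$. Later work on partial feedback in hedonic games aims at Nash stability [Cohen and Agmon, 2025; Cohen, 2026]. Kuroki *et al.* [2024] study correlation clustering from noisy queries, with the goal of returning one approximate clustering.

For arriving pairs and full feedback, our problem is a case of online matrix prediction, where semidefinite methods give regret $\tilde O(\sqrt{nT})$ efficiently [Hazan *et al.*, 2012]. Christiano [2014] brought the log-determinant regularizer to this area. For arriving pairs and partial feedback, our problem is a case of apple tasting [Helmbold *et al.*, 2000], where Exp4 [Auer *et al.*, 2002] achieves the same rate in exponential time.

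The closest lower bound is due to Awasthi *et al.* [2015]. They use planted clique to bound the full-feedback regret when payoffs depend on the names of the labels given to items. Social cost does not depend on the names of coalitions, and our full-feedback problem is easy. Golowich *et al.* [2024] separate exploration from prediction in reinforcement learning under a cryptographic assumption. Our reduction borrows from Dughmi [2014] the device of hiding one planted clique among others that the reduction plants itself. Its final test, on small principal submatrices, is familiar from sparse PCA [Berthet and Rigollet, 2013].

Our learners use several known tools:

- optimistic cost estimates [Auer *et al.*, 2002] and entropic mirror descent for semi-bandits [Audibert *et al.*, 2014];
- hybrid regularizers with a logarithmic barrier [Bubeck *et al.*, 2018], and the log-determinant under bandit feedback [Kotłowski and Neu, 2019];
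- tracking by restarted copies [Herbster and Warmuth, 1998; Hazan and Seshadhri, 2009], with a second-order correction in the style of Steinhardt and Liang [2014];
- log-concavity of continuous exponential weights [Ito *et al.*, 2020].

Our main algorithmic step is to show that semidefinite and barrier curvature together behave like an entropy of range $\tilde O(n^{3/2})$, although there are $\Theta(n^2)$ pairs.

## 3 Online Learning in Hedonic Games with Partial Feedback

Let $N=[n]$ be the set of agents. An *$(\alpha,k)$-partition* has at most $k$ coalitions, each of size at most $\alpha$. We assume $\alpha,k\ge2$ and $\alpha k\ge n$, and write $\Pi$ for the set of $(\alpha,k)$-partitions of $N$. Coalitions are *unrestricted* if $\alpha=k=n$. At most $m$ agents arrive per round, where $2\le m\le n$, and we put $M=\binom m2$. Round $t\in[T]$ proceeds as follows.

1. The adversary chooses a nonempty group $N^t\subseteq N$ with $|N^t|\le m$, and disutilities $d_i^t(j)\in[-\frac12,\frac12]$ for distinct $i,j\in N^t$. These may depend on the learner's earlier partitions. Only $N^t$ is announced.
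2. The learner chooses, possibly at random, an $(\alpha,k)$-partition $\pi^t$ of $N^t$.
3. The learner pays the social cost $\mathrm{sc}(\pi^t,\mathbf d^t)$, the sum of $d_i^t(j)$ over ordered pairs that share a coalition.

Under *coalition feedback*, the learner then sees the terms of this sum. Under *social-cost feedback*, it sees only the total.

For an integer $S\ge1$, the regret is

$$\mathcal R_S=\mathbb E\Big[\sum_t\mathrm{sc}(\pi^t,\mathbf d^t)-\min\sum_t\mathrm{sc}(\pi_\star^t\cap N^t,\mathbf d^t)\Big].$$

The minimum is over sequences $\pi_\star^1,\dots,\pi_\star^T\in\Pi$ that change at most $S-1$ times, and $\pi\cap N^t$ is the partition that $\pi$ induces on $N^t$. Thus $\mathcal R_1$ is the static regret, and larger $S$ gives dynamic regret. The learner knows $n,m,\alpha,k,S,T$. It is *efficient* if it runs in randomized time $\mathrm{poly}(n,T)$.

Let $E$ and $E^t$ be the sets of unordered pairs in $N$ and $N^t$. For $e=\{i,j\}\in E^t$ put $c_e^t=d_i^t(j)+d_j^t(i)\in[-1,1]$, and put $c_e^t=0$ elsewhere. Let $x^\pi$ be the indicator vector of the pairs joined by $\pi$, so that the social cost is $\langle c^t,x^\pi\rangle$. Let $P^t\subseteq[0,1]^{E^t}$ be the convex hull of these vectors over the $(\alpha,k)$-partitions of $N^t$. We write $\mathbb E_t$ for expectation over the draw of $\pi^t$, given everything that precedes it.

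## 4 Hardness of Learning from Interactions

**Assumption 1 (Planted Clique).** *For every constant $\varepsilon\in(0,\frac12)$, no randomized polynomial-time algorithm distinguishes, with error tending to zero, $G(w,\frac12)$ from $G(w,\frac12)$ with a clique planted on $\lceil w^{1/2-\varepsilon}\rceil$ random vertices.*

Our adversary hides many cliques of friends, and keeps sending each pair until the learner has tried it enough. Trying all pairs is expensive, while leaving clique pairs untried lets the benchmark profit from them throughout. A learner with low regret must therefore try almost all clique pairs and few others, which exposes the cliques.

**Definition 1 (Retiring Adversary).** *The parameters are positive integers $w,s,J,h$ with $s\ge2$ and $Js\le w\le n$. Put $\delta=1/(4h)$.*

*Fix $b=\lfloor n/w\rfloor$ disjoint blocks of $w$ agents. They contain $P=b\binom w2$ within-block pairs. In each block, independently, draw $G(w,\frac12)$ and plant $J$ independent uniformly random cliques of size $s$. Let $\zeta_e=-1$ if $e$ is an edge and $\zeta_e=1$ otherwise. Each within-block pair has a counter $Y_e$, initially zero. The pair is* active *while $|Y_e|<h$, and* retired *afterwards.*

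*In each round, draw a uniformly random within-block pair $e=\{i,j\}$. If it is retired, send a single agent. Otherwise send $e$, draw $\xi\in\{\pm1\}$ with mean $\zeta_e\delta$, and set $d_i^t(j)=d_j^t(i)=(\xi+\delta/2)/4$. If the learner joins the pair, add $\xi$ to $Y_e$.*

Call an agent *private* if it lies in exactly one planted clique. The *core* of a planted clique is its set of private agents. After $L$ rounds, let $H$ be the set of retired pairs, and let $U$ be the number of active pairs that lie inside a core.

**Lemma 1.** *Suppose $\alpha\ge6n/k$ and $\alpha\ge s\log_2(2k)$. Under coalition feedback, the static regret of every learner over $L$ rounds against the retiring adversary is at least*

$$\frac h{48}\,\mathbb E|H|+\frac{L}{16hP}\,\mathbb EU-hns-\frac L{hk}.$$

*Proof.* *The learner's cost.* If the learner joins a pair in $Q$ of the rounds, its total cost is $\frac12\sum_eY_e+\delta Q/4$. Let $F$ be the set of pairs inside planted cliques. Then $|F|\le ns$, and so $\sum_{e\in F}Y_e\ge-hns$.

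Now condition on the cliques, the learner's random bits, the pairs drawn up to the current round, and the values $\xi$ observed before it. These determine the learner's current action. The signs $\zeta_e$ with $e\notin F$ are independent and uniform a priori, and the likelihood of the observations is a product of factors $(1+\zeta_e\delta\xi)/2$. The posterior mean of such a sign is therefore $\tanh(Y_e\,\mathrm{artanh}\,\delta)$. By subadditivity of $\tanh$ on $[0,\infty)$, its absolute value is at most $|Y_e|\delta\le\frac14$.

Each join outside $F$ thus changes its counter by at least $-\delta/4$ in expectation. The learner's expected cost is consequently at least $\delta\,\mathbb EQ/8-hns$.

Given all the signs, a join increases $Y_e^2$ by $1+2Y_e\zeta_e\delta\le\frac32$ in expectation. Hence $h^2\,\mathbb E|H|\le\frac32\mathbb EQ$, and the expected cost is at least $h\,\mathbb E|H|/48-hns$.

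*The benchmark's cost.* Treat each core as one item and every other agent as an item of its own. Assign the items to $k$ coalitions uniformly, independently of each other and of the play. Items have size at most $s$, and each coalition has expected size $n/k\le\alpha/6$. By the Chernoff bound, some coalition exceeds size $\alpha$ with probability at most $k2^{-\alpha/s}\le\frac12$.

Condition on this not happening. We obtain a random $\pi\in\Pi$ that joins every pair inside a core, and any other pair with probability at most $2/k$. An active pair inside a core has expected cost $-\delta/4$, and there are at least $U$ such pairs in every round. Every pair has expected cost at most $3\delta/4$. The expected total cost of $\pi$ is therefore at most

$$-\frac{\delta L}{4P}\,\mathbb EU+\frac{3\delta L}{2k}.$$

Subtracting this from the learner's cost proves the lemma. □

**Theorem 1.** *Fix rational constants $a,\kappa\in(0,1]$ with $a+\kappa>1$, as well as $\tau>1$ and $\psi\ge0$. Let $\alpha=\lceil n^a\rceil$, $k=\lceil n^\kappa\rceil$, $L=\lceil n^\tau\rceil$, $S=\lceil n^\psi\rceil$ and $T=SL$. Under Assumption 1, for every $\varepsilon>0$, no efficient learner with coalition feedback guarantees*

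$$\mathcal R_S\le n^{-\varepsilon}\sqrt{SnT\cdot\min\{\alpha,\ k,\ \sqrt n,\ (T/(Sn))^{1/3}\}}$$

*against all adaptive adversaries for all large $n$, even if $m=2$.*

*Proof.* Suppose such a learner exists.

*Parameters.* Let $r_\star=\min\{a,\kappa,\frac12,\frac{\tau-1}3\}$. Choose rationals $r\in(0,r_\star)$ and $\theta\in(0,\frac12)$ with

$$r_\star-r\le\varepsilon,\qquad 2r\theta\le\min\{\varepsilon/2,\ \kappa-r\}.$$

Given a large integer $w$, set

$$n=\lceil w^{1/(2r)}\rceil,\quad s=\lceil w^{1/2-\theta/8}\rceil,\quad J=\Big\lfloor\frac w{s\ln w}\Big\rfloor,\quad h=\Big\lceil\sqrt{L/(nw^{3/2})}\Big\rceil.$$

The hypotheses of Lemma 1 hold because $a+\kappa>1$ and $r<a$. The square root defining $h$ tends to infinity because $3r<\tau-1$. With $R_0=\sqrt{nL}\,w^{1/4}$, we have

$$P=\Theta(nw),\qquad hP=\Theta(R_0),\qquad L/h=\Theta(R_0\sqrt w).$$

*Low regret exposes the cliques.* Play $S$ independent copies of the retiring adversary in consecutive epochs of $L$ rounds. The static regrets of the epochs sum to at most $\mathcal R_S$. Choose an epoch uniformly and simulate the earlier ones internally. This gives an efficient $L$-round learner whose static regret against the retiring adversary is at most $\mathcal R_S/S=O(R_0w^{-\theta})$.

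The two negative terms in Lemma 1 are $O(R_0s/w)$ and $O(R_0\sqrt w/k)$, and both are $O(R_0w^{-\theta})$. The lemma therefore yields

$$\mathbb E|H|=O(nw^{1-\theta}),\qquad \mathbb EU=O(nw^{1/2-\theta}).$$

Choose a planted clique $C$ uniformly, and then $v\in C$ uniformly. There are $bJs=\Theta(n/\ln w)$ such choices. Let $\Gamma(v)$ be the neighborhood of $v$ in $H$. A member of $C$ fails to be private with probability at most $Js/w\le1/\ln w$. Each private agent occurs in exactly one choice, so

$$\mathbb E\big[|\Gamma(v)|\cdot\mathbb 1_{v\text{ private}}\big]\le\frac{2\,\mathbb E|H|}{bJs}=o(w^{1-\theta/2}),$$

$$\mathbb E\,|C\setminus\Gamma(v)|\le1+\frac{2s}{\ln w}+\frac{2\,\mathbb EU}{bJs}=o(s).$$

By Markov's inequality, with probability $1-o(1)$,

$$|\Gamma(v)|\le D:=w^{1-\theta/2}\qquad\text{and}\qquad|\Gamma(v)\cap C|\ge s/2.\tag{1}$$

*The test.* Given a graph $G$ on $w$ vertices, let $A$ be its $\pm1$ adjacency matrix with zero diagonal. Place $G$ on a uniformly random block and plant $J-1$ further random cliques there. Generate the other blocks as in Definition 1 and simulate the game. The simulation needs only the edges, and takes time $\mathrm{poly}(w)$. Answer "planted" if some vertex $v$ of this block has $1\le|\Gamma(v)|\le D$ and the principal submatrix $A_{\Gamma(v)}$ has spectral norm at least $s/3$.

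Suppose $G$ has a planted clique of size $s$. The simulation then has the distribution of Definition 1. By exchangeability, the clique of $G$ plays the role of the uniformly chosen clique $C$. So (1) holds with probability $1-o(1)$, and the indicator vector of $\Gamma(v)\cap C$ shows that $\|A_{\Gamma(v)}\|\ge s/2-1\ge s/3$.

Suppose instead that $G\sim G(w,\frac12)$. For a fixed unit vector $z$, Hoeffding's inequality gives $\Pr[|z^\top Az|\ge u]\le2e^{-u^2/4}$. The norm of a symmetric matrix of order at most $D$ is at most twice the largest absolute value of its quadratic form on a $\frac14$-net of the sphere, and there is such a net of size at most $9^D$. The probability that *any* set of at most $D$ vertices induces norm at least $s/3$ is thus at most

$$2\,(9(w+1))^D\,e^{-s^2/144}=o(1),$$

since $s^2\ge w^{1-\theta/4}$. The test contradicts Assumption 1. □

**Remark 1.** Within an epoch, preferences are symmetric and have fixed means, and only the arrivals adapt. Alternatively, retired pairs may keep arriving with disutility zero. The proof is unchanged if we count only joins of active pairs. Arrivals are then i.i.d., and a pair's mean preferences change only through its own interactions.

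## 5 Learning Fractional Partitions

We identify $X\in\mathbb R^E$ with the symmetric matrix that has off-diagonal entries $X_e$ and unit diagonal. Define

$$\mathcal X=\{X\in[0,1]^E:X\succeq0\},\qquad\mathcal X^t=\{X\in\mathcal X:X|_{E^t}\in P^t\}.$$

The matrix $x^\pi$ consists of all-ones blocks, so $x^\pi\in\mathcal X^t$ for every $\pi\in\Pi$ and every $t$. A point of $\mathcal X^t$ need not be a mixture of partitions of $N$. It is such a mixture on $N^t$, however, so it can be rounded there without loss.

Write $D_\Psi$ for the Bregman divergence of a function $\Psi$, and let $\Phi(X)=-\ln\det(I+X)$.

**Lemma 2.** *Let $X,X'\in\mathcal X$. Then $1\le\det(I+X)\le2^n$ and $D_\Phi(X',X)\le2n$. For every direction $\Delta$ and pair $e$, we have $\nabla^2\Phi(X)[\Delta,\Delta]\ge\Delta_e^2/4$. Consequently,*

$$D_\Phi(X',X)\ge\frac1{8M}\sum_{e\in E^t}(X'_e-X_e)^2.$$

*Proof.* The matrix $Z=I+X$ satisfies $Z\succeq I$ and has diagonal entries $2$. This bounds its determinant, using Hadamard's inequality. Hence

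$$D_\Phi(X',X)=\mathrm{tr}(Z^{-1}(I+X'))-n+\ln\frac{\det Z}{\det(I+X')}\le n+n\ln2.$$

The Hessian form equals $\|Z^{-1/2}\Delta Z^{-1/2}\|_F^2$. With $\mathbf e_i$ the standard basis vectors,

$$\Delta_{ij}=(Z^{1/2}\mathbf e_i)^\top(Z^{-1/2}\Delta Z^{-1/2})(Z^{1/2}\mathbf e_j),$$

and both outer vectors have norm $\sqrt2$. This proves the Hessian bound. Taylor's theorem gives $D_\Phi(X',X)\ge(X'_e-X_e)^2/8$ for each $e$, and we average over $E^t$. □

The next lemma is the core of the upper bound. It weights each squared cost by the learner's own probability of joining the pair. That factor will cancel the variance of estimating a cost that is seen only when the pair is joined.

**Lemma 3.** *Let $\gamma\in(0,\frac12]$ and $\rho_\gamma=\min\{\alpha,\sqrt n,1/\gamma\}$. There is an online procedure that, given $N^t$, outputs $X^t\in\mathcal X^t$ by solving one convex program, and then receives a vector $g^t$ supported on $E^t$ with $\|g^t\|_\infty\le2/\gamma$. For every number of rounds and every $\pi\in\Pi$,*

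$$\sum_t\langle g^t,X^t-x^\pi\rangle\le\Lambda+\gamma\sum_{t,e}(g_e^t)^2(X_e^t+\gamma),\qquad\Lambda=O\Big(\frac{Mn\rho_\gamma}\gamma\ln\frac n\gamma\Big).\tag{2}$$

*If $k=2$, or if the procedure may take exponential time, then $\rho_\gamma$ can be replaced by $1$.*

*Proof.* For a regularizer $\Psi$, a starting point $X^0$ and $g^0=0$, let

$$X^t=\arg\min_{X\in\mathcal X^t}\ \langle g^{t-1},X\rangle+D_\Psi(X,X^{t-1}).$$

After the last round, take one more step over $\mathcal X$. Since $x^\pi$ is always feasible, first-order optimality gives

$$\langle g^t,X^{t+1}-x^\pi\rangle\le D_\Psi(x^\pi,X^t)-D_\Psi(x^\pi,X^{t+1})-D_\Psi(X^{t+1},X^t).$$

Summing over $t$ bounds the left side of (2) by

$$D_\Psi(x^\pi,X^0)+\sum_t\big[\langle g^t,X^t-X^{t+1}\rangle-D_\Psi(X^{t+1},X^t)\big].\tag{3}$$

In each case below, we bound $D_\Psi(X^{t+1},X^t)$ from below by a sum over $e\in E^t$. Writing $g=g_e^t$, $y=X_e^t+\gamma$ and $\Delta=X_e^{t+1}-X_e^t$, it then suffices to show that the pair $e$ contributes at most $\gamma g^2y$ to the bracket.

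Let $\varphi(u)=u-1-\ln u$. For $B>0$ and $\Delta>-y$,

- (a) $-g\Delta-B\Delta^2\le g^2/(4B)$;
- (b) $-g\Delta-B\varphi(1+\Delta/y)\le g^2y^2/B$, provided $|g|y\le B/2$;
- (c) $-g\Delta-B\big((y+\Delta)\ln(1+\Delta/y)-\Delta\big)\le g^2y/B$, provided $|g|\le B$.

Indeed, the maxima over $\Delta$ in (b) and (c) are $B\varphi(1+gy/B)$ and $By(e^{-g/B}-1+g/B)$.

*Case $\rho_\gamma=1/\gamma$.* Take $\Psi=(2M/\gamma^2)\Phi$ and any $X^0\in\mathcal X$. The initial divergence is at most $4Mn/\gamma^2$. By Lemma 2 and (a), a pair contributes at most $\gamma^2g^2\le\gamma g^2y$.

*Case $\rho_\gamma=\sqrt n$.* Take $X_e^0=1$ for all $e$, and

$$\Psi(X)=\frac{2M\sqrt n}\gamma\,\Phi(X)-\frac4{\gamma\sqrt n}\sum_{e\in E}\ln(X_e+\gamma).$$

The initial divergence is at most $(4M+2\ln(2/\gamma))\,n^{3/2}/\gamma$. A pair contributes at most

$$-g\Delta-\frac{\sqrt n}{4\gamma}\Delta^2-\frac4{\gamma\sqrt n}\,\varphi(1+\Delta/y).$$

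If $y\ge1/\sqrt n$, drop the last term and use (a) to get $\gamma g^2/\sqrt n\le\gamma g^2y$. If $y<1/\sqrt n$, drop the middle term. Then (b) applies because $|g|y\le2/(\gamma\sqrt n)$, and it gives $\gamma\sqrt n\,g^2y^2/4\le\gamma g^2y$.

*Case $\rho_\gamma=\alpha$.* Take $X_e^0=0$ and $\Psi(X)=\frac2\gamma\sum_e(X_e+\gamma)\ln(X_e+\gamma)$. The partition $\pi$ joins at most $n\alpha/2$ pairs, so the initial divergence is at most $(2n\alpha/\gamma)\ln(2/\gamma)$. Apply (c) with $B=2/\gamma$.

*Case $k=2$.* Add the constraint $2X-\mathbf 1\mathbf 1^\top\succeq0$ to every program. Each $x^\pi$ satisfies it, since $2x^\pi-\mathbf 1\mathbf 1^\top$ is the outer product of a sign vector with itself. Let $Z(X)=2X-\mathbf 1\mathbf 1^\top+2\gamma I$. Take $X_e^0=\frac12$ and $\Psi=-(6M/\gamma)\ln\det Z(X)$. The initial divergence is at most $(6Mn/\gamma)\ln(1/\gamma)$.

The divergence of $-\ln\det$ between $Z'=Z(X^{t+1})$ and $Z=Z(X^t)$ is the sum of $\varphi$ over the eigenvalues of $Z^{-1/2}Z'Z^{-1/2}$. For $e=\{i,j\}$ and $v=\mathbf e_i+\mathbf e_j$, we have $v^\top Z'v/v^\top Zv=1+\Delta/y$, and this ratio lies between the extreme eigenvalues. As $\varphi$ is convex and nonnegative, the sum is at least $\varphi(1+\Delta/y)$. Average over $E^t$ and apply (b) with $B=6/\gamma$, using $y\le\frac32$.

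*Exponential time.* Exponential weights with prior $\nu$, rate $\eta$ and losses satisfying $\eta|f^t|\le1$ obeys the standard bound

$$\sum_t\mathbb E_{u\sim\nu^t}f^t(u)-\sum_tf^t(u_\star)\le\frac{\ln(1/\nu(u_\star))}\eta+\eta\sum_t\mathbb E_{u\sim\nu^t}f^t(u)^2\tag{4}$$

for every expert $u_\star$, where $\nu^t$ is its distribution in round $t$. Run it over $\Pi$ with the uniform prior, losses $\langle g^t,x^\pi\rangle$ and $\eta=\gamma/(2M)$, and output the mean of $x^\pi$. Since $|\Pi|\le n^n$ and $\langle g,x^\pi\rangle^2\le M\sum_eg_e^2x_e^\pi$, we obtain (2). □

### 5.1 A Learner for Static and Dynamic Regret

Algorithm 1 starts a copy of the procedure of Lemma 3 in every round $u\in[T]$. Let $X^{u,t}$ be the output of copy $u$ in round $t$. Before it starts, a copy outputs $x^{\pi_0}$ for a fixed $\pi_0\in\Pi$.

The copies are combined by exponential weights over paths $(u_1,\dots,u_T)\in[T]^T$. Under the prior, $u_1$ is uniform, and each later index repeats its predecessor unless it is redrawn uniformly, which happens with probability $1/T$. The marginal of $u_t$ is maintained in $O(T)$ operations per round by the fixed-share recursion [Herbster and Warmuth, 1998].

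> **Algorithm 1: Learning from Coalition Feedback**
>
> **Input:** $\gamma\in(0,1/(2M)]$. In each round $t$:
>
> 1. Pass $N^t$ to the running copies. Let $X^t$ be the mean of $X^{u_t,t}$ under the current weights.
> 2. For each $e\in E^t$, with probability $\gamma$ play a fixed $(\alpha,k)$-partition of $N^t$ that joins $e$. With the remaining probability $1-\gamma|E^t|$, play a random one with mean $X^t|_{E^t}$. Let $p_e^t$ be the overall probability that $e$ is joined.
> 3. Set $g_e^t=(c_e^tx_e^{\pi^t}-\gamma)/p_e^t$ for $e\in E^t$, and pass $g^t$ to the running copies.
> 4. Update the weights at rate $\gamma/(9M)$ with losses $f^t(X^{u_t,t})$, where $f^t(X)=\sum_e\big(g_e^t-\gamma(g_e^t)^2\big)X_e$.

**Theorem 2.** *Let $T\ge Sn$ and $\rho=\min\{\alpha,\sqrt n,(T/(Sn))^{1/3}\}$. Under coalition feedback, Algorithm 1 with $\gamma=\frac1{2M}\sqrt{\rho Sn/T}$ runs in time $\mathrm{poly}(n,T,3^m)$ and, against every adaptive adversary, has*

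$$\mathcal R_S=O\big(m^6\sqrt{\rho SnT}\,\log T\big).$$

*If $k=2$, the same holds with $\rho=1$. For every $k$, the regret bound holds with $\rho=1$ if exponential time is allowed.*

*Proof.* We have $p_e^t\ge X_e^t/2+\gamma$ and $|p_e^t-X_e^t|\le\gamma M$. Hence, for $e\in E^t$,

$$|g_e^t|\le\frac2\gamma,\qquad\mathbb E_tg_e^t=c_e^t-\frac\gamma{p_e^t},\qquad\mathbb E_t(g_e^t)^2\le\frac3{p_e^t}\le\frac6{X_e^t+\gamma}.\tag{5}$$

*The learner's cost.* These bounds give

$$\mathbb E_t\,\mathrm{sc}(\pi^t,\mathbf d^t)\le\langle c^t,X^t\rangle+\gamma M^2\le\mathbb E_t\langle g^t,X^t\rangle+3\gamma M^2.\tag{6}$$

*The benchmark's cost.* Apply $e^z\le1+z+z^2$ to $z=\gamma c_e^tx_e^{\pi^t}/p_e^t\in[-1,1]$. This yields $\mathbb E_t\exp(\gamma(g_e^t-c_e^t))\le1$. By convexity, for every fixed benchmark sequence $x_\star^t=x^{\pi_\star^t}$,

$$\mathbb E_t\exp\Big(\frac\gamma M\langle g^t-c^t,x_\star^t\rangle\Big)\le1.$$

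The product of these exponentials over $t$ therefore has expectation at most $1$. There are at most $(Tn^n)^S$ benchmark sequences. Summing over them and applying Jensen's inequality,

$$\mathbb E\max_{\pi_\star}\sum_t\langle g^t-c^t,x_\star^t\rangle\le\frac{MS}\gamma(n\ln n+\ln T).\tag{7}$$

*Regret on the estimates.* Fix a benchmark sequence and split time into at most $S$ segments on which it is constant. Consider the path that uses, on each segment, the copy started at the beginning of that segment. Applying (2) to each segment gives

$$\sum_tf^t(X^{u_t,t})\le\sum_t\langle g^t,x_\star^t\rangle+S\Lambda+\gamma^2\sum_{t,e}(g_e^t)^2.$$

This path has prior probability at least $e^{-1}T^{-2S}$. Also $|g_e^t-\gamma(g_e^t)^2|\le3|g_e^t|$, so $|f^t|\le6M/\gamma$ and $f^t(X)^2\le9M\sum_e(g_e^t)^2X_e$. Thus (4) applies, and linearity of $f^t$ gives

$$\sum_t\langle g^t,X^t-x_\star^t\rangle\le S\Lambda+\frac{9M}\gamma(1+2S\ln T)+2\gamma\sum_{t,e}(g_e^t)^2(X_e^t+\gamma).\tag{8}$$

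The right side does not depend on the benchmark. By (5), its last term has expectation at most $12\gamma MT$.

Adding (6), (7) and (8),

$$\mathcal R_S=O\Big(\gamma M^2T+\frac{MSn\rho_\gamma\log T}\gamma\Big).$$

If $\rho=(T/(Sn))^{1/3}$, then $1/\gamma=2M\rho$. So $\rho_\gamma\le2M\rho$ in all cases, and substituting $\gamma$ proves the bound. The statements with $\rho=1$ follow from the last part of Lemma 3.

*Running time.* Form an acyclic graph on the states $(A,j)$ with $A\subseteq N^t$ and $0\le j\le\min\{k,m\}$. An arc adds a disjoint coalition of size at most $\alpha$ and increments $j$. There are $O(m3^m)$ arcs, and $P^t$ is a linear image of the unit flows from $(\emptyset,0)$ to the states $(N^t,j)$. Each convex program thus has size $\mathrm{poly}(n,3^m)$, and following its flow at random samples a partition with the required mean. All gradients and Hessians involved are polynomially bounded near the feasible sets. Solving the programs to inverse-polynomial accuracy therefore changes the regret by $O(1)$. □

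**Corollary 1.** *Under Assumption 1, take the parameters of Theorem 1, with $2\le m=O(\log n)$ and $k\ge\rho=\min\{\alpha,\sqrt n,(T/(Sn))^{1/3}\}$. Efficient learners with coalition feedback can guarantee $\mathcal R_S=\tilde O(\sqrt{\rho SnT})$ against adaptive adversaries, and cannot improve on this by any fixed power of $n$.*

The condition on $k$ always holds if $k\ge\sqrt n$.

**Remark 2.** Under full feedback, run the update from the proof of Lemma 3 with $g^t=c^t$ and $\Psi=M\sqrt{T/n}\,\Phi$, and do not explore. Then (3), Lemma 2 and (a) give $\mathcal R_1\le4M\sqrt{nT}$. The factor $\sqrt\rho$ in static regret thus appears only when feedback and computation are both limited.

## 6 Randomized Rounding for Social-Cost Feedback

The learner now sees only the social cost. Throughout this section, $m$ is constant and $\alpha,k\ge m$, so every partition of $N^t$ is allowed. All constants may depend on $m$.

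Individual costs are no longer visible, so the rounding distribution must supply enough variation to separate them. Fix a round, and let $K$ be the number of partitions $\sigma$ of $N^t$. We identify $\sigma$ with $x^\sigma$. For a vector $X$, write $\bar X=(1,X|_{E^t})$. The vectors $\bar\sigma$ span $\mathbb R^{1+|E^t|}$, since we may join no pair or any single pair.

**Mechanism 1 (Analytic-Center Rounding).** *Given $\mu\in P^t$ and $\gamma\in(0,\frac12]$, let $z=(1-\gamma)\mu+\frac\gamma K\sum_\sigma\sigma$. Draw a partition from the distribution $q$ that maximizes $\sum_\sigma\ln q(\sigma)$ among those with mean $z$. Define*

$$V=\sum_\sigma q(\sigma)\,\bar\sigma\bar\sigma^\top,\qquad G_\sigma(X)=\bar\sigma^\top V^{-1}\bar X.$$

**Lemma 4.** *There are a constant $C\ge1$, depending only on $m$, and an affine function $\beta$ such that, for all $\sigma$:*

1. *$\beta(\sigma)=1/q(\sigma)\le K^2/\gamma$, and $\beta(\mu)\le2K$;*
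2. *$\|V^{-1}\bar\sigma\|_1\le C/q(\sigma)$;*
3. *$|G_\sigma(X)|\le C\beta(X)$ for all $X\in P^t$.*

*Proof.* Some distribution $q'$ with mean $z$ has all masses at least $\gamma/K$, so $q$ is positive. The Lagrange conditions say that $1/q(\sigma)=\beta(\sigma)$ for an affine $\beta$. Averaging under $q$ gives $\beta(z)=K$. Averaging under $q'$ then gives $\gamma\beta(\sigma)/K\le K$. Since $\beta>0$ on $P^t$, we also have $(1-\gamma)\beta(\mu)\le K$. This proves the first claim.

Let $A$ be the matrix with rows $\bar\sigma^\top$, and let $Q=\mathrm{diag}(q)$. For any vector $y$, Cramer's rule and the Cauchy–Binet formula express $(A^\top QA)^{-1}A^\top Qy$ as a convex combination of the vectors $A_B^{-1}y_B$ [Ben-Tal and Teboulle, 1990]. Here $B$ ranges over the row sets for which $A_B$ is square and invertible, with weights proportional to $\det(A_B)^2\prod_{\sigma'\in B}q(\sigma')$. Take $y$ to be the indicator of $\sigma$, so that the combination equals $q(\sigma)V^{-1}\bar\sigma$. Only finitely many matrices $A_B$ occur for a given $m$, which proves the second claim.

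It follows that $|G_\sigma(\sigma')|\le\|V^{-1}\bar\sigma'\|_1\le C\beta(\sigma')$ for every partition $\sigma'$. Taking convex combinations proves the third claim. □

Let $\mathcal X^\star$ consist of those $X\in\mathcal X$ whose restriction to every set of $m$ agents is a mixture of partitions. Membership can be tested in polynomial time. This convex body lies in the unit cube and contains every $x^\pi$, including the origin and the unit vectors. We evaluate $\beta$ on $X\in\mathcal X^\star$ by restricting $X$ to $E^t$.

> **Algorithm 2: Learning from the Social Cost**
>
> **Input:** $\gamma,\lambda,\eta>0$. In each round $t$:
>
> 1. Let $\nu^t$ be the distribution on $\mathcal X^\star$ with density proportional to $\det(I+X)^n\exp\big(-\eta\sum_{u<t}\ell^u(X)\big)$, and let $\mu^t$ be its mean.
> 2. Draw $\pi^t$ by applying Mechanism 1 to $\mu^t|_{E^t}$, and observe its social cost $y^t$.
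> 3. Define the affine function $\ell^t(X)=y^tG_{\pi^t}(X)-\lambda\beta(X)$.

We use two classical facts.

- The Brascamp–Lieb inequality [Brascamp and Lieb, 1976]: for a density proportional to $e^{-W}$ on a convex body, with $\nabla^2W\succ0$, every smooth $f$ satisfies $\mathrm{Var}f\le\mathbb E[\nabla f^\top(\nabla^2W)^{-1}\nabla f]$.
- An affine function $Y$ of a log-concave random vector is log-concave. Its standard deviation satisfies $\mathrm{sd}(Y)=O(\mathbb E|Y|)$, and $\Pr[|Y-\mathbb EY|>u\cdot\mathrm{sd}(Y)]\le e^{1-u}$ [Lovász and Vempala, 2007].

**Theorem 3.** *Let $m$ be constant, $\alpha,k\ge m$ and $T\ge n$. Under social-cost feedback, there is an efficient learner that, against every adaptive adversary, has*

$$\mathcal R_1=O\big(\min\{n^{1/3}T^{2/3},\ n^{3/4}\sqrt T\}\cdot\log T\big).$$

*Proof.* Let $R$ denote the minimum. Run Algorithm 2 with $\gamma=R/(2T)$, $\lambda=c_0\gamma$ and $\eta=c_0n^2/R$, for a sufficiently small constant $c_0\in(0,1)$.

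*The learner's cost.* Since $y^t=\langle c^t,x^{\pi^t}\rangle$, the definition of $V$ gives $\mathbb E_t[y^tG_{\pi^t}(X)]=\langle c^t,X\rangle$. Together with $\beta(\mu^t)\le2K$, this yields

$$\mathbb E_ty^t\le\langle c^t,\mu^t\rangle+\gamma M\le\mathbb E_t\ell^t(\mu^t)+O(\gamma).\tag{9}$$

*The benchmark's cost.* Fix $\pi\in\Pi$, and let $\sigma=\pi\cap N^t$ and $Y=y^tG_{\pi^t}(\sigma)$. By Lemma 4,

$$|Y|\le MCK^2/\gamma,\qquad\mathbb E_tY^2\le M^2G_\sigma(\sigma)\le M^2C\beta(\sigma).$$

Put $\lambda'=\lambda/(M^2C)$, so that $\lambda'|Y|\le1$. The inequality $e^z\le1+z+z^2$ gives $\mathbb E_t\exp\big(\lambda'(\ell^t(x^\pi)-\langle c^t,x^\pi\rangle)\big)\le1$. As in (7),

$$\mathbb E\max_{\pi\in\Pi}\sum_t\big(\ell^t(x^\pi)-\langle c^t,x^\pi\rangle\big)\le\frac{n\ln n}{\lambda'}=O(R\log n).\tag{10}$$

*Regret on the estimates.* Let $\chi^t=\ln\mathbb E_{X\sim\nu^t}\exp\big(-\eta(\ell^t(X)-\ell^t(\mu^t))\big)$. The normalizing constants telescope:

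$$\ln\mathbb E_{X\sim\nu^1}\exp\Big(-\eta\sum_t\ell^t(X)\Big)=\sum_t\big(\chi^t-\eta\,\ell^t(\mu^t)\big).$$

Restrict the expectation on the left to the set $(1-\epsilon)x^\pi+\epsilon\mathcal X^\star$, where $\epsilon=\gamma/T$. By the determinant bounds in Lemma 2, this set has $\nu^1$-measure at least $(\epsilon/2)^{n^2}$. Since $|\ell^t|=O(1/\gamma)$ on $\mathcal X^\star$, the sum $\sum_t\ell^t$ varies by $O(1)$ on the set. Hence, for every $\pi\in\Pi$,

$$\sum_t\big(\ell^t(\mu^t)-\ell^t(x^\pi)\big)\le O(R\log T)+\frac1\eta\sum_t\chi^t.\tag{11}$$

In view of (9)–(11), it remains to show that $\frac1\eta\mathbb E\sum_t\chi^t=O(R)$.

By Lemma 2 and the Brascamp–Lieb inequality, $\mathrm{Var}(X_e)\le4/n$ under $\nu^t$ and under every exponential tilt of $\nu^t$ by an affine function. The coefficient of $X_e$ in $\beta$ is a difference of two values $\beta(\sigma)$, so it is $O(1/\gamma)$. By Lemma 4, the linear part of $\ell^t$ therefore has $\ell_1$-norm $O(1/q(\pi^t))$. Under all these distributions,

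$$\mathrm{sd}(\ell^t)=O\Big(\frac1{q(\pi^t)\sqrt n}\Big).\tag{12}$$

*Case $T\le n^{5/2}$.* Here $R^3=nT^2$. The second derivative of a log-moment generating function is the variance under the corresponding tilt. So (12) gives $\chi^t=O(\eta^2/(q(\pi^t)^2n))$. Averaging over $\pi^t$ and using $1/q(\sigma)\le K^2/\gamma$, we get $\mathbb E_t\chi^t=O(\eta^2/(\gamma n))$. Therefore

$$\frac1\eta\,\mathbb E\sum_t\chi^t=O\Big(\frac{\eta T}{\gamma n}\Big)=O\Big(\frac{nT^2}{R^2}\Big)=O(R).$$

*Case $T>n^{5/2}$.* Here $R^2=n^{3/2}T$ and $\eta\le c_0$. Lemma 4 gives

$$\mathbb E_{\nu^t}|\ell^t|\le(MC+1)\,\beta(\mu^t)=O(1).$$

By log-concavity, $\mathrm{sd}(\ell^t)=O(1)$ under $\nu^t$. For small $c_0$ we have $\eta\cdot\mathrm{sd}(\ell^t)\le\frac12$, and the exponential tail bound gives $\chi^t=O(\eta^2\,\mathrm{sd}(\ell^t)^2)$.

Bound one factor $\mathrm{sd}(\ell^t)$ by a constant and the other by (12). Then $\chi^t=O(\eta^2/(q(\pi^t)\sqrt n))$, and averaging over $\pi^t$ cancels $q$. Therefore

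$$\frac1\eta\,\mathbb E\sum_t\chi^t=O\Big(\frac{\eta T}{\sqrt n}\Big)=O\Big(\frac{n^{3/2}T}R\Big)=O(R).$$

*Running time.* Mechanism 1 solves a program of constant dimension. The log-density of $\nu^t$ is concave and has polynomially bounded range, and $\mathcal X^\star$ contains a ball of inverse-polynomial radius. So $\nu^t$ can be sampled in polynomial time to inverse-polynomial accuracy [Lovász and Vempala, 2007].

In Step 2, replace $\mu^t$ by an average of polynomially many samples. This average lies in $\mathcal X^\star$, and is within $T^{-3}$ of $\mu^t$ in each coordinate, except with an arbitrarily small inverse-polynomial probability. Its accuracy enters the proof only through $\langle c^t,\mu^t\rangle$ and $\beta(\mu^t)$, which change by $O(T^{-3}/\gamma)$. All quantities remain polynomially bounded when the estimate fails, so the regret bound is unaffected. □

**Remark 3.** Coalition feedback determines the social cost, so Theorem 1 applies here too. Under Assumption 1, for unrestricted coalitions and constant $m$, the two forms of feedback therefore have the same optimal efficient exponent of static regret at every horizon $T=\lceil n^\tau\rceil$ with rational $\tau>1$.

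## 7 Conclusions and Future Work

We studied the online learning of partitions when a learner observes only the coalitions it forms. For logarithmic group sizes, adaptive adversaries and sufficiently many coalitions, we determined the optimal polynomial-time exponents of static and dynamic regret under the planted clique hypothesis. For unrestricted coalitions, uniform exploration is optimal for static regret up to $n^{5/2}$ rounds, after which the optimal rate is $n^{3/4}\sqrt T$.

Three questions remain open:

- Can efficient learners do better against oblivious adversaries?
- What is the optimal efficient regret when $3\le k\ll\rho$, where our bounds do not meet?
- Can the improvement for small $\alpha$ in Theorem 2 be obtained from the social cost alone when more than two agents arrive?

## References

[Audibert *et al.*, 2014] J.-Y. Audibert, S. Bubeck, and G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 39(1), 2014.

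[Auer *et al.*, 2002] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

[Awasthi *et al.*, 2015] P. Awasthi, M. Charikar, K. Lai, and A. Risteski. Label optimal regret bounds for online local learning. In *COLT*, 2015.

[Ben-Tal and Teboulle, 1990] A. Ben-Tal and M. Teboulle. A geometric property of the least squares solution of linear equations. *Linear Algebra and its Applications*, 139, 1990.

[Berthet and Rigollet, 2013] Q. Berthet and P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. In *COLT*, 2013.

[Bogomolnaia and Jackson, 2002] A. Bogomolnaia and M. Jackson. The stability of hedonic coalition structures. *Games and Economic Behavior*, 38(2), 2002.

[Brascamp and Lieb, 1976] H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *Journal of Functional Analysis*, 22(4), 1976.

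[Bubeck *et al.*, 2018] S. Bubeck, M. Cohen, and Y. Li. Sparsity, variance and curvature in multi-armed bandits. In *ALT*, 2018.

[Christiano, 2014] P. Christiano. Online local learning via semidefinite programming. In *STOC*, 2014.

[Cohen, 2026] S. Cohen. Offline learning of Nash stable coalition structures with possibly overlapping coalitions. arXiv:2602.14321, 2026.

[Cohen and Agmon, 2024] S. Cohen and N. Agmon. Online learning of partitions in additively separable hedonic games. In *IJCAI*, 2024.

[Cohen and Agmon, 2025] S. Cohen and N. Agmon. Online learning of coalition structures by selfish agents. In *AAAI*, 2025.

[Drèze and Greenberg, 1980] J. Drèze and J. Greenberg. Hedonic coalitions: Optimality and stability. *Econometrica*, 48(4), 1980.

[Dughmi, 2014] S. Dughmi. On the hardness of signaling. In *FOCS*, 2014.

[Golowich *et al.*, 2024] N. Golowich, A. Moitra, and D. Rohatgi. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. In *FOCS*, 2024.

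[Hazan and Seshadhri, 2009] E. Hazan and C. Seshadhri. Efficient learning algorithms for changing environments. In *ICML*, 2009.

[Hazan *et al.*, 2012] E. Hazan, S. Kale, and S. Shalev-Shwartz. Near-optimal algorithms for online matrix prediction. In *COLT*, 2012.

[Helmbold *et al.*, 2000] D. Helmbold, N. Littlestone, and P. Long. Apple tasting. *Information and Computation*, 161(2), 2000.

[Herbster and Warmuth, 1998] M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 32(2), 1998.

[Ito *et al.*, 2020] S. Ito, S. Hirahara, T. Soma, and Y. Yoshida. Tight first- and second-order regret bounds for adversarial linear bandits. In *NeurIPS*, 2020.

[Kotłowski and Neu, 2019] W. Kotłowski and G. Neu. Bandit principal component analysis. In *COLT*, 2019.

[Kuroki *et al.*, 2024] Y. Kuroki, A. Miyauchi, F. Bonchi, and W. Chen. Query-efficient correlation clustering with noisy oracle. arXiv:2402.01400, 2024.

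[Lovász and Vempala, 2007] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 30(3), 2007.

[Steinhardt and Liang, 2014] J. Steinhardt and P. Liang. Adaptivity and optimism: An improved exponentiated gradient algorithm. In *ICML*, 2014.
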